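# THE TIME OF LEAVING THE NONPERSPECTIVE DOMAIN IN A SEARCH BASED ON POTENTIAL THEORY. A REARRANGEMENT INEQUALITY FOR THE NEWTONIAN FIELD

Claude

*Autonomous unpublished manuscript*

A search point moving at unit speed along the Newtonian field of a charge generated by the objective function in a bounded domain is considered. The charge is fixed, and the initial point is distributed in proportion to it. It is proved, in every dimension $n\geqslant2$, that symmetric decreasing rearrangement of the charge and the domain does not decrease the mean time spent in the domain. The exact worst-case mean time is found for a given volume and a given ratio of the extreme values of the charge density.

## 1. INTRODUCTION

In the methods of Kaplinskii, Pesin, and Propoi [1, 2], the excess of the objective function over a given level acts as a charge that repels the search point from the nonperspective domain. The question studied in [1] is whether the point leaves this domain in finite time. Here we ask *how long leaving takes, and which objective function delays it most.*

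Liouville's formula reduces the question to an estimate of the integral of the field strength over the domain. This device comes from gravitational allocation; see Holden, Peres, and Zhai [3, formula (1.8)].

Several sharp estimates of the Newtonian field are known. Ahlfors and Beurling [4] showed that, among uniformly charged plane sets of given area, the disk has the largest maximal field. For $n\geqslant3$ the ball loses this property [5], but it remains extremal in Tkachev's pointwise estimate of the field by the potential [6]. Talenti's comparison theorem [7] gives the estimate we need when the domain is a superlevel set of the potential. The closest result is that of Wang and Zhang [8]: among uniformly charged bodies of given volume, the ball maximizes the integral of the squared field over the body itself.

A nonconstant objective function leads to a different problem, in which the field of one set is integrated over an arbitrary larger set. We prove that concentric balls are extremal for it in every dimension. The main new tool is a sharp bound for the uncharged volume on which the field is strong relative to the potential. We combine it with the inequality of [8] and the level-set method of [7]. To our knowledge, neither this bound nor the resulting rearrangement inequality has appeared before.

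## 2. STATEMENT OF THE PROBLEM

Let $f:R^n\to R$ be the function to be minimized and $p_U$ a bounded density of trial points, both Borel. As in [1], the nonperspective domain and its charge are

$$D=\{x\mid \varepsilon<f(x)-c<K\},\qquad \rho=(f-c)\,p_U\,1_D,$$

where $0<\varepsilon<K$. We write $|A|$ for the volume of $A$, $\omega_n$ for the area of the unit sphere, $b_n=\omega_n/n$, and $Q=\int\rho\,dx$. Let $G$ be the fundamental solution of $-\Delta$. The Liapunov function $\varphi_\rho=G*\rho$ generates the field

$$v_\rho(x)=-\nabla\varphi_\rho(x)=\frac1{\omega_n}\int\frac{x-z}{\|x-z\|^n}\,\rho(z)\,dz,\qquad \operatorname{div}v_\rho=\rho .$$

For $\rho=1_A$ we use the subscript $A$.

We keep $p_U$ fixed and take the normalized field as the direction of search:

$$X^{N+1}=X^N+\alpha_NY^{N+1},\qquad Y^{N+1}=v_\rho(X^N)/\|v_\rho(X^N)\|. \tag{1}$$

Our object is the small-step limit of (1),

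$$dX/dl=v_\rho(X)/\|v_\rho(X)\|,\qquad X(0)=X^0. \tag{2}$$

The initial point has density $\rho/Q$. Such a point is obtained by accepting a trial $U\in D$ with probability $(f(U)-c)/K$. By Lemma 1 of the Appendix, for bounded $D$ the solution of (2) is almost surely unique and defined for all $l\geqslant0$.

The quantity to be estimated is the total time in the domain,

$$T=\int_0^\infty1_D(X(l))\,dl .$$

It includes all returns to $D$ and is at least the first exit time.

Let $D^*$ be the ball centered at the origin with $|D^*|=|D|$, and let $R$ be its radius. Let $\rho^*$ be the radial nonincreasing function equimeasurable with $\rho$.

## 3. THE MEAN TIME OF LEAVING A DOMAIN

**THEOREM 1.** Let:

1) $D$ be a bounded Borel set in $R^n$, $n\geqslant2$;

2) $\rho\geqslant0$ be a bounded measurable function vanishing outside $D$, with $Q>0$;

3) the initial point of the process (2) have density $\rho/Q$.

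Then

$$E[T]\leqslant\frac1Q\int_D\|v_\rho\|\,dx\leqslant\frac1Q\int_{D^*}\|v_{\rho^*}\|\,dx=R-\frac1Q\int\|x\|\,\rho^*(x)\,dx. \tag{3}$$

The right-hand side is the mean time for the pair $(D^*,\rho^*)$. It equals $E[T]$ if and only if $(D,\rho)$ is a translate of this pair, up to null sets.

**THEOREM 2.** Let the conditions of Theorem 1 hold, and let $\sup_D\rho\leqslant\Lambda\inf_D\rho$. Let $\zeta\in(0,1)$ be the root of the equation

$$(\Lambda-1)\zeta^{n+1}+(n+1)\zeta=n. \tag{4}$$

Then

$$E[T]\leqslant(1-\zeta)R\leqslant\frac{1+\ln\Lambda}{n+1}\,R. \tag{5}$$

The first inequality is an equality if and only if, up to null sets, $D$ is a ball and $\rho$ is proportional to the function equal to $\Lambda$ on the concentric ball of radius $\zeta R$ and to $1$ on the rest of $D$.

These theorems rest on the following estimate of the field outside the charge. Put

$$V_\rho=nv_\rho,\qquad u_\rho(x)=\frac1{b_n}\int\frac{\rho(z)\,dz}{\|x-z\|^{n-2}},\qquad\psi_\rho=\frac{\|V_\rho\|^2}{u_\rho}.$$

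Thus $u_\rho=n(n-2)\varphi_\rho$ for $n\geqslant3$, and $u_\rho\equiv Q/\pi$ for $n=2$.

**THEOREM 3.** Let $n\geqslant2$, and let $\rho$ be measurable and compactly supported, with $0\leqslant\rho\leqslant1$ and $Q>0$. Then

$$\int_{\{\psi_\rho\geqslant\beta\}}(1-\rho)\,dx\leqslant Q\left(\frac1\beta-1\right),\qquad0<\beta\leqslant1. \tag{6}$$

For the indicator of a ball, equality holds for every $\beta$.

All three theorems are proved in the Appendix.

## 4. DISCUSSION

If $0<p\leqslant p_U\leqslant P$ on $D$, Theorem 2 applies with $\Lambda=KP/(\varepsilon p)$. The same combination of constants restricts the step in condition (9) of [1]. By (5), its effect on the mean time is at most logarithmic, whatever the shape of the domain and the number of local minima in it. The exact worst case is $R/(n+1)$ for $\Lambda=1$, and it tends to $R$ as $\Lambda\to\infty$. For $n=3$ and $\Lambda=17$ it is $R/2$.

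For trials uniform on $D$, the least favorable objective function is a round terrace with a higher round terrace at its center. Continuous radial functions approximating this profile, with $f-c$ decreasing from almost $K$ to $\varepsilon$, approach the first bound in (5) with $\Lambda=K/\varepsilon$.

The core of Theorem 1 is the inequality

$$\int_D\|v_A\|\,dx\leqslant\int_{D^*}\|v_{A^*}\|\,dx,\qquad A\subset D. \tag{7}$$

For $n\geqslant3$ it cannot be proved by comparing the integrals over $A$ and $D\setminus A$ separately. Indeed, take the classical body of greatest attraction $A=\{z\mid z_1>k\|z\|^n\}$. It is a superlevel set of the kernel $z_1/\|z\|^n$ and is not a ball. Its field at the boundary point $0$ therefore exceeds the maximal field of $A^*$. If $D\setminus A$ is a small set near $0$, the exterior comparison fails. The proof shows that such a gain outside $A$ is always offset by a loss inside $A$.

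Inequality (6), together with $\psi_\rho\leqslant1$ (Lemma 2), gives $|\{\psi_\rho\geqslant\beta\}|\leqslant Q/\beta$ for all $\beta>0$. By homogeneity, every bounded compactly supported $\rho\geqslant0$ with $Q>0$ satisfies

$$|\{\|\nabla\varphi_\rho\|\geqslant\lambda\}|\leqslant\frac{Q^2}{4\pi\lambda^2}\quad(n=2),\qquad|\{\|\nabla\varphi_\rho\|^2\geqslant\lambda\varphi_\rho\}|\leqslant\frac{n-2}{n}\,\frac Q\lambda\quad(n\geqslant3).$$

A ball with $\lambda\to0$ shows that both constants are exact. These are analogs of the Boole–Loomis formula for the Hilbert transform [9].

Finally, we return to the discrete process. Suppose that $|\partial D|=0$. Let $T_\delta$ be the sum of the steps made by (1) up to its first exit from $D$, where $\alpha_N\leqslant\delta$ and $\sum\alpha_N=\infty$. Then

$$\limsup_{\delta\to0}T_\delta\leqslant T\quad\text{almost surely}.$$

Indeed, by Lemma 1 the trajectory almost surely spends no time on $\partial D$. For every $\eta>0$ there is thus an $l<T+\eta$ with $X(l)\notin\overline D$. The direction field is continuous near this arc and the solution is unique, so the Euler polygons (1) converge to it uniformly on $[0,l]$.

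## 5. CONCLUSION

For the process (2) started from the normalized charge, the largest mean time in a bounded nonperspective domain has been found in every dimension, together with all extremal configurations. This was done both for a prescribed distribution of the values of the charge density and for a prescribed bound on their ratio. Exact bounds for steps of finite length, and for a trial density that moves with the search point, are not obtained here.

## APPENDIX

All charges below are bounded and compactly supported. We use the standard facts that their potentials belong to $C^1\cap W^{2,2}_{\rm loc}$ and that their fields are bounded and log-Lipschitz. By Osgood's theorem, the equation $\dot x=v_\rho(x)$ has a unique global flow $\Phi_t$.

**Lemma 1** (cf. [3]). If $\rho\geqslant0$, then for every Borel function $\chi\geqslant0$

$$\int\rho(x)\int_0^\infty\chi(\Phi_tx)\,dt\,dx\leqslant\int\chi\,dx .$$

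*Proof.* For smooth $\rho$, Liouville's formula turns the left-hand side into

$$\int\chi(z)\int_0^\infty\rho(\Phi_{-t}z)\exp\left(-\int_0^t\rho(\Phi_{-t'}z)\,dt'\right)dt\,dz,$$

and the integral in $t$ is at most $1$. In the general case we mollify $\rho$. The fields converge uniformly, so the flows converge pointwise by compactness and uniqueness. Fatou's lemma gives the assertion for continuous compactly supported $\chi$. It extends to indicators of open sets, and then to Borel functions by outer regularity. ∎

In particular, almost every trajectory started from $\rho/Q$ spends finite time in each ball. It is therefore unbounded and, by uniqueness, meets no zero of $v_\rho$. Its parametrization by arc length is the solution of (2). Taking $\chi=1_D\|v_\rho\|$ gives the first inequality in (3).

Lemmas 2 and 3 are known. We include short proofs of the forms needed here.

**Lemma 2** ([4] for $n=2$, [6] for $n\geqslant3$). If $0\leqslant\rho\leqslant1$, then $\|V_\rho\|^2\leqslant u_\rho$. If $Q>0$ and equality holds at some point, then $\rho$ is almost everywhere the indicator of a ball.

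*Proof.* Let $V_\rho(x)=ke$, where $k>0$ and $\|e\|=1$. Then

$$2k^2-u_\rho(x)=\frac1{b_n}\int\rho(x-z)\,\frac{2k\,e\cdot z-\|z\|^2}{\|z\|^n}\,dz .$$

The kernel is positive exactly on the ball $B(ke,k)$. Hence the integral is largest exactly when $\rho(x-\cdot)$ is the indicator of this ball. By Newton's theorem the right-hand side then equals $2k^2-k^2$. ∎

**Lemma 3** (Wang and Zhang [8]). For a bounded measurable set $A$,

$$\int_A\|V_A\|^2dx\leqslant\frac12\int_Au_A\,dx .$$

*Proof.* Let $de$ be the uniform probability measure on the unit sphere, and put

$$g(x,e)=\frac12\int_0^\infty[1_A(x-te)-1_A(x+te)]\,dt .$$

In polar coordinates $V_A=n\int e\,g\,de$. The Cauchy–Schwarz inequality gives $\|V_A\|^2\leqslant n\int g^2de$.

Let a line of direction $e$ meet $A$ in a set $I$ of length $L$, and put $H(t)=|I\cap(-\infty,t)|$. On this line $g=H-L/2$, and therefore

$$\int_Ig^2dt=\frac{L^3}{12}=\frac14\int_I\int_I|H(t)-H(t')|\,dt\,dt'\leqslant\frac14\int_I\int_I|t-t'|\,dt\,dt'.$$

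Integration over parallel lines and then over $e$ gives

$$\int_A\int g^2\,de\,dx\leqslant\frac1{2\omega_n}\int_A\int_A\frac{dx\,dz}{\|x-z\|^{n-2}}=\frac1{2n}\int_Au_A\,dx.\qquad∎$$

**Lemma 4.** Let $n=2$. Let a signed charge $\sigma$ have positive integral and be nonpositive outside a compact set $S$. Then $v_\sigma$ vanishes at a point of $S$.

*Proof.* The potential $\varphi_\sigma$ tends to $-\infty$ at infinity, so its maximum points form a nonempty compact set. The potential is subharmonic outside $S$. If the set of maximum points missed $S$, it would be open by the strong maximum principle, which is impossible. ∎

**Proof of Theorem 3.** The set $S=\{\psi_\rho\geqslant\beta\}$ is compact, since $\psi_\rho=O(\|x\|^{-n})$. We fill it with charge:

$$\eta=\rho+(1-\rho)1_S,\qquad Q'=\int\eta\,dx .$$

Then $0\leqslant\eta\leqslant1$, and (6) states that $Q/Q'\geqslant\beta$. Suppose that $Q/Q'<\beta$. In particular, $S$ is nonempty.

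Let $n\geqslant3$, and put $k=\inf u_\rho/u_\eta$. The ratio tends to $Q/Q'$ at infinity, so $k\leqslant Q/Q'<\beta\leqslant1$. The function $F=u_\rho-ku_\eta\geqslant0$ has a zero. For $k<Q/Q'$ this follows from compactness. For $k=Q/Q'$ the total charge of $\rho-k\eta$ is zero, so $F$ has zero mean on large spheres and hence vanishes on them.

Outside $S$ we have $\rho-k\eta=(1-k)\rho\geqslant0$, so $F$ is superharmonic there. If the zero set of $F$ missed $S$, it would be both open and closed. It would then be all of $R^n$, a contradiction. Thus $F=0$ and $\nabla F=0$ at some point of $S$. At this point Lemma 2 gives

$$\|V_\rho\|^2=k^2\|V_\eta\|^2\leqslant k^2u_\eta=ku_\rho<\beta u_\rho,$$

contrary to the definition of $S$.

Let $n=2$. Choose $k\in(Q/Q',1)$ so close to $Q/Q'$ that $k^2Q'/Q<\beta$. By Lemma 4 for $\sigma=k\eta-\rho$, we have $V_\rho=kV_\eta$ at a point of $S$. There $\|V_\rho\|^2\leqslant k^2u_\eta=k^2(Q'/Q)u_\rho<\beta u_\rho$, again a contradiction.

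Outside a uniformly charged unit ball $\psi=\|x\|^{-n}$, which gives the assertion about equality. ∎

We now prove (7). **In Lemma 5 and its proof, integrals without a differential are taken with respect to $\mu=dx/b_n$.**

**Lemma 5.** Let $A\subset D$ be bounded measurable sets with $\mu(A)=1$ and $\mu(D)=R^n$, and let $y=\|V_A\|$. Then

$$\int_Dy\leqslant\frac n{n+1}+n(R-1). \tag{A.1}$$

Equality holds only if $A$ and $D$ are concentric balls, up to null sets.

*Proof.* Write $u=u_A$, $\psi=y^2/u$, and $\Omega=\{y>0\}$. The derivatives of a Sobolev function vanish almost everywhere on its zero set, and $\operatorname{div}V_A=n1_A$. We may therefore assume that $A\subset\Omega$. Put $C=\Omega\setminus A$.

Suppose that a function $0\leqslant g\leqslant1$ on $C$ satisfies $\mu\{x\in C\mid g>\lambda\}\leqslant\lambda^{-n/(n-1)}-1$ for $0<\lambda<1$. Then

$$\int_{D\cap C}g\leqslant\int_0^1\left[\min(R^n,\lambda^{-n/(n-1)})-1\right]d\lambda=n(R-1). \tag{A.2}$$

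By Lemma 2 and Theorem 3, this applies to $g_1=\psi^{1-1/n}$.

*The case $n=2$.* Here $u\equiv1$ and $g_1=y$, so it remains to estimate $\int_Ay$. Let $0<\lambda<1$ and $S=\{y\geqslant\lambda\}$. If $\mu(A\cap S)>0$, Lemma 4 gives a point of $S$ at which $V_{A\cap S}=0$. By Lemma 2, at this point

$$\lambda^2\leqslant\|V_{A\setminus S}\|^2\leqslant\mu(A\setminus S).$$

Thus $\mu(A\cap S)\leqslant1-\lambda^2$ in all cases. Integration in $\lambda$ gives $\int_Ay\leqslant2/3$, and (A.1) follows.

Equality requires $\max y=1$, so $A$ is a disk by Lemma 2. The field outside a disk decreases strictly with the radius, so $D$ is a concentric disk.

From now on $n\geqslant3$ and $\kappa=(n-2)/(2n)$.

*Step 1. Level sets of the potential.* For $0<t<t_0=\max u$ put

$$m(t)=\mu(A\cap\{u>t\}),\qquad h(t)=\mu(C\cap\{u>t\}).$$

Since $\nabla u=-(n-2)V_A\neq0$ on $\Omega$, the coarea formula shows that these nonincreasing functions are locally absolutely continuous. As $t$ decreases from $t_0$ to $0$, the pair $(m,h)$ goes from $(0,0)$ to $(1,\infty)$.

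Testing $-\Delta u=n(n-2)1_A$ with $(u-t)_+$ gives

$$\int_{\{u>t\}}y^2=\frac n{n-2}\int_t^{t_0}m(t')\,dt'. \tag{A.3}$$

In particular, $m(t)>0$. We introduce the following functions of $t$:

$$w=m^{1/n},\qquad r=(m+h)^{1/n},\qquad s=(1+h)^{1/n},$$

$$a=mr^{1-n},\qquad\gamma=\frac1w-1,\qquad\tau=\frac{n-2}n\int_m^1z(z+h)^{2/n-2}dz .$$

Note that $a\leqslant w\leqslant1\leqslant s$. We also regard them as functions on $\Omega$ by putting $t=u(x)$.

Since the distribution functions are continuous, $m$ carries $\mu|_A$ to Lebesgue measure on $(0,1)$. Likewise $h$ carries $\mu|_C$, and $r^n$ carries $\mu|_\Omega$, to Lebesgue measure on $(0,\infty)$. In particular, (A.2) also applies to $g_2=s^{1-n}$.

By the isoperimetric inequality, the area of $\{u=t\}$ is at least $\omega_nr^{n-1}$ for almost all $t$. Together with (A.3) and the coarea formula, this gives, for every Borel $\chi\geqslant0$,

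$$\int_\Omega\chi(u)\,y^2=\frac n{n-2}\int_0^{t_0}\chi m\,dt\leqslant\int_\Omega\chi(u)\,ay. \tag{A.4}$$

Both $y$ and $a\leqslant\min(1,r^{1-n})$ are square integrable on $\Omega$. Hence, for bounded $\chi$,

$$\int_\Omega\chi(u)\,[y^2+(y-a)^2]\leqslant\int_\Omega\chi(u)\,a^2. \tag{A.5}$$

Fix $t$ and take $\chi=1_{(0,t)}/m$. On $\Omega\cap\{u<t\}$ we have $m\leqslant\min(1,r^n-h(t))$. Therefore (A.4) and (A.5) yield

$$\frac{nt}{n-2}\leqslant\int_{\Omega\cap\{u<t\}}mr^{2-2n}\leqslant\int_{m(t)}^\infty\min(1,z)\,(z+h(t))^{2/n-2}dz,$$

that is,

$$u\leqslant s^{2-n}+\tau\quad\text{on }\Omega. \tag{A.6}$$

*Step 2. The loss inside $A$.* The function

$$\Theta(m,h)=-\frac12m^2(m+h)^{2/n-1}-\int_m^1z(z+h)^{2/n-1}dz$$

satisfies $\partial_m\Theta=\kappa a^2$ and $\partial_h\Theta=\kappa a^2+\tau$. Its limits at $(0,0)$ and $(1,\infty)$ are $-n/(n+2)$ and $0$. Integrating $d\Theta$ along the curve $(m(t),h(t))$, we obtain

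$$\kappa\int_\Omega a^2+\int_C\tau=\frac n{n+2}.$$

Lemma 3 and (A.4) give $\int_Ay^2\leqslant\frac12\int_0^{t_0}m\,dt=\kappa\int_\Omega y^2$. By (A.5) with $\chi=1$,

$$\int_Ay^2+\kappa\int_\Omega(y-a)^2+\int_C\tau\leqslant\frac n{n+2}. \tag{A.7}$$

To pass from $y^2$ to $y$, we use $a\leqslant w$ and $\gamma w=1-w$:

$$2y-y^2+2\gamma y(a-y)\leqslant2y-y^2+2\gamma y(w-y)=2w-w^2-(1+2\gamma)(y-w)^2.$$

We integrate this over $A$, where

$$\int_A(2w-w^2)=\frac{2n}{n+1}-\frac n{n+2}.$$

By (A.4) with $\chi=\gamma$, we also have $\int_A\gamma y(a-y)\geqslant-\int_C\gamma y(a-y)$. These integrals are finite because $\gamma a\leqslant1$ and $\gamma$ vanishes outside a bounded set. Adding (A.7), we arrive at

$$2\int_Ay+\int_CZ+\int_A[(y-w)^2+\kappa(y-a)^2]\leqslant\frac{2n}{n+1}, \tag{A.8}$$

where

$$Z=\tau+\kappa(y-a)^2-2\gamma y(a-y).$$

*Step 3. The loss covers the gain outside $A$.* We claim that everywhere on $\Omega$

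$$Z\;\geqslant\;\tau\,[\min(1,y/g_2)]^{2-2/n}\;\geqslant\;2y-\frac n{n-1}g_1-\frac{n-2}{n-1}g_2. \tag{A.9}$$

We begin with the left inequality. If $y\geqslant a$, then $Z\geqslant\tau$, which suffices. Let $y=\theta a$, where $0<\theta<1$. From $m(1+h)\leqslant m+h$ we get $ws\leqslant r$. Hence $a=w(w/r)^{n-1}\leqslant wg_2$, and

$$(y/g_2)^{2-2/n}\leqslant\theta^{4/3}w .$$

Since $z/(z+h)$ is nondecreasing in $z$,

$$\tau\geqslant\frac{n-2}n\left(\frac wr\right)^{2n-2}\int_m^1z^{2/n-1}dz=\frac{n-2}2\,a^2(w^{-2}-1)\geqslant a^2\left(\gamma+\frac{\gamma^2}2\right).$$

We also have $\kappa\geqslant1/6$, $\;1-\theta^{4/3}\geqslant\frac43\theta(1-\theta)$, and the identity

$$\left(\gamma+\frac{\gamma^2}2\right)(1-\theta^{4/3}w)=\gamma(1-\theta^{4/3})+\frac{\gamma^2}2(1+\theta^{4/3}w).$$

Consequently,

$$\frac{Z-\tau\theta^{4/3}w}{a^2}\geqslant\frac{\gamma^2}2(1+\theta^{4/3}w)+\frac{(1-\theta)^2}6-\frac23\gamma\theta(1-\theta).$$

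If $\gamma\geqslant1/3$, the right-hand side is nonnegative because $\gamma^2/2\geqslant\gamma/6\geqslant\frac23\gamma\theta(1-\theta)$. If $\gamma<1/3$, then $w>3/4$ and the first term is at least $\frac23\gamma^2\theta^2$. The right-hand side is then at least $\frac16(2\gamma\theta-1+\theta)^2$. This proves the left inequality.

Denote the last expression in (A.9) by $W$. For every $k>0$, the inequality of the arithmetic and geometric means gives

$$2y\leqslant k^{n-1}+y^2k^{1-n},\qquad ks^{2-n}\leqslant\frac1{n-1}k^{n-1}+\frac{n-2}{n-1}g_2. \tag{A.10}$$

First take $k=\psi^{1/n}\leqslant1$. Then $k^{n-1}=g_1$ and, by (A.6), $y^2k^{1-n}=ku\leqslant ks^{2-n}+\tau$. Hence $W\leqslant\tau$.

Next take $k=(y^2s^{n-2})^{1/n}$. Then $y^2k^{1-n}=ks^{2-n}$, and (A.10) gives $W\leqslant\frac n{n-1}(k^{n-1}-g_1)$. By (A.6) and convexity,

$$g_1\geqslant k^{n-1}(1+\tau s^{n-2})^{1/n-1}\geqslant k^{n-1}\left(1-\frac{n-1}n\,\tau s^{n-2}\right).$$

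Thus

$$W\leqslant\tau k^{n-1}s^{n-2}=\tau s^{-1}(y/g_2)^{2-2/n}.$$

Since $s\geqslant1$, the two bounds for $W$ prove (A.9).

*Step 4. Completion of the proof.* By (A.9), $Z\geqslant0$ and $Z\geqslant W$. Applying (A.2) to $g_1$ and $g_2$, we obtain

$$2\int_{D\setminus A}y=2\int_{D\cap C}y\leqslant\int_CZ+2n(R-1).$$

Adding this to (A.8) gives (A.1).

In the case of equality the last integral in (A.8) vanishes. Then $y=w=a$, and hence $h=0$, almost everywhere on $A$. Choose such points of $A$ with $w\to1$. Along them $s=1$ and $\tau\to0$. By (A.6), at a limit point we have $y=1$ and $u\leqslant1$. Lemma 2 shows that $A$ is a ball. As in the plane, $D$ is then a concentric ball. ∎

**Proof of Theorem 1.** The first inequality in (3) was obtained after Lemma 1. Put $A_t=\{\rho>t\}\subset D$, and let $R_t$ be the radius of $A_t^*$. After a dilation, Lemma 5 reads

$$\int_D\|v_{A_t}\|\,dx\leqslant|A_t|\left(R-\frac n{n+1}R_t\right)=\int_{A_t^*}(R-\|x\|)\,dx .$$

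Since $v_\rho=\int_0^\infty v_{A_t}\,dt$, the triangle inequality gives

$$\int_D\|v_\rho\|\,dx\leqslant\int(R-\|x\|)\,\rho^*(x)\,dx=\int_0^R\left(\int_{B(0,r)}\rho^*dx\right)dr .$$

By Gauss's theorem the last expression equals $\int_{D^*}\|v_{\rho^*}\|\,dx$. This proves (3).

For $(D^*,\rho^*)$ the trajectories are outward rays and $T=R-\|X^0\|$, so equality holds throughout (3). By Lemma 1, changing $D$ by a null set does not affect $E[T]$.

Conversely, equality throughout (3) forces equality in Lemma 5 for almost every $t$ with $|A_t|>0$. Then $D$ is a ball and these sets $A_t$ are balls concentric with it. Thus $(D,\rho)$ is a translate of $(D^*,\rho^*)$. ∎

**Proof of Theorem 2.** We may assume that $R=1$ and $1\leqslant\rho\leqslant\Lambda$ on $D$. By (4),

$$\frac1{b_n}\int(\zeta-\|x\|)\,\rho^*dx\leqslant\zeta-\frac n{n+1}+(\Lambda-1)\frac{\zeta^{n+1}}{n+1}=0 .$$

Equality holds exactly when, almost everywhere, $\rho^*=\Lambda$ for $\|x\|<\zeta$ and $\rho^*=1$ for $\zeta<\|x\|<1$. Theorem 1 now gives the first inequality in (5) and its equality case.

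Put $\xi=(n+1)(1-\zeta)-1$. By (4),

$$0\leqslant\xi=(\Lambda-1)\zeta^{n+1}\leqslant(\Lambda-1)e^{-\xi}.$$

Hence $e^\xi\leqslant1+\xi e^\xi\leqslant\Lambda$, which is the second inequality in (5). ∎
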